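\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{Short Proofs for Sequence Reconstruction under Multiple Bursts of Insertions or Deletions}
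\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $q$-ary sequence of length $n$ is read several times, and every read suffers $t$ bursts of insertions, or every read suffers $t$ bursts of deletions, each burst having length exactly $b$. The number of distinct reads that guarantees recovery is one more than the largest intersection of two error balls. Lan, Sun, Yu, and Ge computed this intersection for insertions and for binary deletions by a series of inductions, and conjectured its value for non-binary deletions. We give short, self-contained proofs by direct counting.
\begin{itemize}
\item \textbf{Insertion Case:} For $q\ge2$ and $b,n,t\ge1$, one factorization of the common supersequences gives
\[
N^+_{q,b}(n,t)=q^{t(b-1)}\sum_{i=0}^{t-1}\binom{n+t}{i}(q-1)^i[1-(-1)^{t-i}],
\]
and shows that every pair at Hamming distance one attains this value.
\item \textbf{Deletion Case:} For $q,b\ge2$, $t\ge1$, and $n\ge(t+1)b-1$, we encode the common subsequences by vectors of ranks and exhibit vectors that cannot occur. This gives
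\[
N^-_{q,b}(n,t)=D_{q,b}(n,t)-D_{q,b}(n-b,t)+D_{q,b}(n-(q+1)b,t-q),
\]
where $D_{q,b}$ is the largest size of a ball. The case $q=2$ is their theorem, and the case $q>2$ proves their conjecture.
\end{itemize}
In the same ranges we also obtain the ball sizes and reconstruction in $O_{q,t,b}(nN)$ time from any $N$ distinct reads, where $N$ exceeds the largest intersection.
\end{abstract}

\section{Introduction}

In Levenshtein's reconstruction model \cite{Lev-IT,Lev-JCTA}, a decoder receives distinct noisy copies of one sequence and must identify that sequence. It can always do so exactly when the number of copies exceeds the size of every intersection of two error balls with distinct centers. Levenshtein \cite{Lev-JCTA} found the largest intersection for ordinary insertions and deletions. Later work restricts the centers, for instance to an error-correcting code; see Sala \textit{et al.} \cite{Sala} for insertions, Gabrys and Yaakobi \cite{GY} for deletions, and the recent papers \cite{SG,WLF}.

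For bursts of a fixed length, Sun \textit{et al.} \cite{SXG} settled the case of one burst. Lan \textit{et al.} \cite{LSYG} treated any number of bursts, over all alphabets for insertions and over the binary alphabet for deletions. For larger alphabets they proved a lower bound on the largest intersection of deletion balls and conjectured that it is exact. Wang \textit{et al.} \cite{WKYD} have since studied single burst-deletion balls in order to bound the size of codes. The purpose of this paper is to prove the main results of \cite{LSYG} more simply. The resulting argument does not depend on the alphabet size, so it also proves the conjecture.

\subsection{Bursts of Insertions}

Let $\Sigma_q=\{0,\ldots,q-1\}$. A \textbf{$b$-burst-insertion} places $b$ consecutive new symbols anywhere in a sequence. For $\bx\in\Sigma_q^n$, the ball $\cI_{t,b}(\bx)\subseteq\Sigma_q^{n+tb}$ consists of the results of $t$ such operations. As in \cite{LSYG}, we put
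\[
I_{q,b}(n,t)=\max_{\bx\in\Sigma_q^n}|\cI_{t,b}(\bx)|,\qquad
N^+_{q,b}(n,t)=\max_{\bx\ne\by\in\Sigma_q^n}|\cI_{t,b}(\bx)\cap\cI_{t,b}(\by)|.
\]

\subsection{Bursts of Deletions}

A \textbf{$b$-burst-deletion} removes $b$ consecutive symbols. For $n\ge tb$, the ball $\cD_{t,b}(\bx)\subseteq\Sigma_q^{n-tb}$ consists of the results of $t$ such operations, so $\bz\in\cD_{t,b}(\bx)$ if and only if $\bx\in\cI_{t,b}(\bz)$. We put
\[
D_{q,b}(n,t)=\max_{\bx\in\Sigma_q^n}|\cD_{t,b}(\bx)|,\qquad
N^-_{q,b}(n,t)=\max_{\bx\ne\by\in\Sigma_q^n}|\cD_{t,b}(\bx)\cap\cD_{t,b}(\by)|,
\]
with $D_{q,b}(n,t)=0$ when $t<0$ or $n<tb$.

\subsection{Problem Descriptions}

\begin{problem}[Insertions]\label{pro:ins}
For $q\ge2$ and $b,n,t\ge1$, find $N^+_{q,b}(n,t)$, and recover $\bx$ in $O_{q,t,b}(nN)$ time from $N>N^+_{q,b}(n,t)$ distinct elements of $\cI_{t,b}(\bx)$.
\end{problem}

\begin{problem}[Deletions]\label{pro:del}
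For $q,b\ge2$, $t\ge1$, and $n\ge(t+1)b-1$, find $N^-_{q,b}(n,t)$, and recover $\bx$ in $O_{q,t,b}(nN)$ time from $N>N^-_{q,b}(n,t)$ distinct elements of $\cD_{t,b}(\bx)$.
\end{problem}

\subsection{Our Contributions}

Section~\ref{sec:ins} solves Problem~\ref{pro:ins}. In \cite{LSYG}, the formula for $N^+_{q,b}$ takes two inductions, which rest on Levenshtein's recurrences and on the single-burst theorem of \cite{SXG}. Here the upper bound and the extremal pairs come from one inclusion of sets, Equation~\eqref{eq:factor}.

Section~\ref{sec:del} solves Problem~\ref{pro:del}. In \cite{LSYG}, the ball size takes two inductions, the lower bound on $N^-_{q,b}$ takes a decomposition by prefixes, and the binary upper bound takes an induction with four cases. We show instead that the intersection injects into the set of vectors in $\Sigma_q^{n-tb}$ with sum at most $t$. For equal centers this bounds the ball size. For distinct centers, one more injection produces enough vectors that are missed. No recurrence for the intersection size is needed, and no earlier result is assumed.

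Several ingredients are not ours. Leftmost embeddings, and the generating function they give for supersequences, are standard \cite[Sec.~I.4]{FS}. For bursts, they underlie the first-symbol decompositions of \cite{LSYG} and the maximal representations of \cite{WKYD}. For $b=1$, the extremality of the cyclic sequence and the count of its subsequences are classical \cite{CH,HR}. The extremal deletion pair is that of \cite{LSYG}. Our decoders combine Levenshtein's threshold method \cite{Lev-JCTA} with the idea, from \cite{LSYG}, of testing a bounded list of candidates. To our knowledge, the upper-bound argument of Subsection~\ref{subsec:del_int} and its conclusion for $q>2$ are new.

\section{Notations}

Throughout, $q\ge2$ and $b\ge1$. We write $[i,j]$ for an interval of integers and $\bx_J$ for the restriction of $\bx$ to the positions in $J$. Juxtaposition denotes concatenation of sequences or of sets of sequences. The set $\mathcal{A}^*$ consists of all concatenations of zero or more elements of $\mathcal{A}$, and $\cU/\bw=\{\bz:\bw\bz\in\cU\}$. A \textbf{block} is an element of $\cB=\Sigma_q^b$. The blocks starting with $\alpha$ form the set $\cB_\alpha$, and $\cC_\alpha=\cB\setminus\cB_\alpha$. The coefficient of $\lambda^t$ in a power series $F$ is $[\lambda^t]F$.

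\section{Burst-Insertion Channels}\label{sec:ins}

Let $\cL(\bx)=\bigcup_{t\ge0}\cI_{t,b}(\bx)$. Both channels will be handled through the following description of this set.

\begin{claim}\label{cla:greedy}
For $\bx\in\Sigma_q^n$,
\[
\cL(\bx)=\cB^*x_1\cB^*x_2\cdots\cB^*x_n\cB^*=\cC_{x_1}^*x_1\,\cC_{x_2}^*x_2\cdots\cC_{x_n}^*x_n\,\cB^*,
\]
and each element has exactly one factorization of the last form.
\end{claim}

\begin{IEEEproof}
The middle set contains $\bx$ and is closed under burst-insertions, and each of its elements can be built from $\bx$ block by block. This gives the first equality. Next, $\cB^*\alpha\cB^*=\cC_\alpha^*\alpha\cB^*$, where the $\alpha$ displayed on the right is necessarily the first $\alpha$ in positions $1,b+1,2b+1,\ldots$. Apply this to $x_1,\ldots,x_n$ in turn.
\end{IEEEproof}

The factorization is found by the \textbf{greedy scan}. A pointer starts at position $1$ of the longer sequence. If it sees the next wanted symbol, it matches that symbol and advances by $1$; otherwise it advances by $b$.

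\subsection{The Size of a Burst-Insertion Ball}

\begin{theorem}\label{thm:ins_ball}
For $n,t\ge0$ and every $\bx\in\Sigma_q^n$,
\[
|\cI_{t,b}(\bx)|=I_{q,b}(n,t)=q^{t(b-1)}\sum_{i=0}^t\binom{n+t}{i}(q-1)^i .
\]
\end{theorem}

\begin{IEEEproof}
Give each block the weight $\lambda/q^{b-1}$ and each matched symbol the weight $1$, and multiply weights under concatenation. Every $\cB_\alpha$ has total weight $\lambda$, so by Claim~\ref{cla:greedy} the total weight of $\cL(\bx)$ is
\[
G_n=\frac{1}{(1-(q-1)\lambda)^n(1-q\lambda)}.
\]
Thus $|\cI_{t,b}(\bx)|=q^{t(b-1)}[\lambda^t]G_n$. For $\varepsilon=\pm1$, expanding a geometric series gives
\begin{equation}\label{eq:coef}
[\lambda^t]\frac{1}{(1-(q-1)\lambda)^n(1-(q-1+\varepsilon)\lambda)}
=[\lambda^t]\sum_{j\ge0}\frac{(\varepsilon\lambda)^j}{(1-(q-1)\lambda)^{n+j+1}}
=\sum_{i=0}^t\binom{n+t}{i}(q-1)^i\varepsilon^{t-i}.
\end{equation}
Take $\varepsilon=1$.
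\end{IEEEproof}

\subsection{The Maximum Intersection Size of Two Burst-Insertion Balls}

\begin{theorem}\label{thm:ins_int}
For $n,t\ge1$,
\[
N^+_{q,b}(n,t)=q^{t(b-1)}\sum_{i=0}^{t-1}\binom{n+t}{i}(q-1)^i[1-(-1)^{t-i}],
\]
and every pair of centers at Hamming distance one attains the maximum.
\end{theorem}

\begin{IEEEproof}
Write $\bx=\bw\alpha\bx'$ and $\by=\bw\beta\by'$ with $\alpha\ne\beta$ and $\bw=w_1\cdots w_k$. Scan a sequence of $\cL(\bx)\cap\cL(\by)$ greedily for $\bx$ and for $\by$. The two scans agree until, having matched $\bw$, they first see $\alpha$ or $\beta$. One of them then skips a block. Hence
\begin{equation}\label{eq:factor}
\cL(\bx)\cap\cL(\by)\subseteq
\cC_{w_1}^*w_1\cdots\cC_{w_k}^*w_k\,(\cC_\alpha\cap\cC_\beta)^*\,
\big(\cB_\alpha\cL(\beta\by')\sqcup\cB_\beta\cL(\alpha\bx')\big).
\end{equation}
If $\bx'=\by'$, equality holds. Indeed, $\cB_\alpha\cL(\beta\bx')$ lies in $\cL(\beta\bx')$, and it also lies in $\alpha\cB^*\cL(\bx')\subseteq\cL(\alpha\bx')$, because the rest of the first block and the matched $\beta$ together contribute $b$ symbols. The other term is symmetric.

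Factorizations on the right of \eqref{eq:factor} are unique, so that side has total weight
\[
H_n=\frac{1}{(1-(q-1)\lambda)^k}\cdot\frac{2\lambda\,G_{n-k}}{1-(q-2)\lambda}
=\frac{1}{(1-(q-1)\lambda)^n}\left(\frac1{1-q\lambda}-\frac1{1-(q-2)\lambda}\right).
\]
Therefore $N^+_{q,b}(n,t)=q^{t(b-1)}[\lambda^t]H_n$, and \eqref{eq:coef} with $\varepsilon=\pm1$ gives the formula.
\end{IEEEproof}

\subsection{Reconstruction from Burst-Insertion Errors}

\begin{theorem}\label{thm:ins_alg}
For $n,t\ge1$, any $\bx\in\Sigma_q^n$ can be recovered in $O_{q,t,b}(nN)$ time from $N>N^+_{q,b}(n,t)$ distinct elements of $\cI_{t,b}(\bx)$.
\end{theorem}

\begin{IEEEproof}
Only the ball of $\bx$ contains all the reads, and greedy scans test a candidate in $O_{t,b}(nN)$ time. It therefore suffices to list $O_{q,t,b}(1)$ candidates that include $\bx$. Put $\theta(n,t)=q^{t(b-1)}[\lambda^t]\lambda G_{n+1}$. We have $N>\theta(n,t)$, because
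\[
H_n-\lambda G_{n+1}=\frac{\lambda}{(1-(q-1)\lambda)^{n+1}(1-(q-2)\lambda)}
\]
has nonnegative coefficients. Given $\cU\subseteq\cI_{t,b}(\bx)$ with $|\cU|>\theta(n,t)$, proceed recursively.
\begin{itemize}
\item \emph{Stop.} If $n=0$, nothing remains to be found. If $t=0$, then $\cU=\{\bx\}$.
\item \emph{Advance.} For $\alpha\ne x_1$, Claim~\ref{cla:greedy} gives $|\cU/\alpha|\le q^{b-1}I_{q,b}(n,t-1)=\theta(n-1,t)$. So if some $\alpha$ has $|\cU/\alpha|>\theta(n-1,t)$, record $x_1=\alpha$ and continue with $\cU/\alpha\subseteq\cI_{t,b}(\bx_{[2,n]})$.
\item \emph{Branch.} Otherwise continue with $\cU/\bw$ and radius $t-1$, for every block $\bw$. Since $\theta(n,t)=\theta(n-1,t)+(q-1)q^{b-1}\theta(n,t-1)$, some $\bw\in\cC_{x_1}$ has $|\cU/\bw|>\theta(n,t-1)$, and for this block $\cU/\bw\subseteq\cI_{t-1,b}(\bx)$.
\end{itemize}
Wrong branches follow the same rules, making an arbitrary choice whenever a rule is ambiguous. Each branching lowers the radius, so there are $O_{q,t,b}(1)$ leaves, all at depth at most $n+t$. Each step inspects at most $b$ symbols of each read. The thresholds are less than $N$ and can be tabulated from their recurrence. The total time is $O_{q,t,b}(nN)$.
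\end{IEEEproof}

\section{Burst-Deletion Channels}\label{sec:del}

In this section $m=n-tb\ge0$ is the length of a read. For $\bx\in\Sigma_q^n$, let $p_{\bx}(\bw)$ be the position at which the greedy scan of $\bx$ matches the last symbol of $\bw$. It is $0$ if $\bw$ is empty and $\infty$ if the scan fails. Claim~\ref{cla:greedy} says the following.

\begin{claim}\label{cla:del}
The value $p_{\bx}(\bw\alpha)$ is the first of the positions $p_{\bx}(\bw)+1,\ p_{\bx}(\bw)+1+b,\ \ldots$ at which $\bx$ has the symbol $\alpha$. When finite, $p_{\bx}(\bw)$ is congruent to the length of $\bw$ modulo $b$. A sequence $\bz\in\Sigma_q^m$ lies in $\cD_{t,b}(\bx)$ if and only if $p_{\bx}(\bz)<\infty$.
\end{claim}

For $\be\in\Sigma_q^k$, let $|\be|=e_1+\cdots+e_k$, summed as integers. Define
\[
V(k,t)=|\{\be\in\Sigma_q^k:|\be|\le t\}|,\qquad W(k,t)=|\{\be\in\Sigma_q^k:|\be|=t\}|,
\]
both being $0$ if $k<0$ or $t<0$.

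\subsection{The Size of a Burst-Deletion Ball}

Let $\bX\in\Sigma_q^n$ be the cyclic sequence $0^b1^b\cdots(q-1)^b0^b\cdots$, so that $X_{j+b}\equiv X_j+1\pmod q$.

\begin{theorem}\label{thm:del_ball}
For $t\ge0$ and $n\ge tb$,
\[
D_{q,b}(n,t)=|\cD_{t,b}(\bX)|=V(n-tb,t)=\sum_{i=0}^t\binom{n-tb}{i}D_{q-1,1}(t,t-i),
\]
where $D_{1,1}(t,t-i)=1$.
\end{theorem}

We set up the proof for two centers at once. Fix $\bx,\by\in\Sigma_q^n$, possibly equal, and put
\[
\cS=\cD_{t,b}(\bx)\cap\cD_{t,b}(\by),\qquad p(\bw)=\max\{p_{\bx}(\bw),p_{\by}(\bw)\}.
\]

\begin{definition}
For each $\bw$, assign the ranks $0,\ldots,q-1$ to the symbols $\alpha$ in nondecreasing order of $p(\bw\alpha)$, putting smaller symbols first in a tie. The \textbf{rank vector} of $\bz\in\cS$ is the vector $\be\in\Sigma_q^m$ in which $e_i$ is the rank of $z_i$ for $\bw=\bz_{[1,i-1]}$. With $p_i=p(\bz_{[1,i]})$, the $i$-th \textbf{window} of $\bz$ is
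\[
J_i=\{p_{i-1}+1,\ p_{i-1}+1+b,\ \ldots,\ p_i\}.
\]
\end{definition}

The rank vector determines $\bz$, one symbol after another.

\begin{lemma}\label{lem:rank}
Let $\bz\in\cS$ have rank vector $\be$.
\begin{enumerate}
\item If $\bv\in\{\bx,\by\}$ satisfies $p_{\bv}(\bz_{[1,i-1]})=p_{i-1}$, then the $e_i+1$ symbols of rank at most $e_i$ for $\bw=\bz_{[1,i-1]}$ all occur in $\bv_{J_i}$.
\item We have $|\be|\le t$. If $|\be|=t$, then $|J_i|=e_i+1$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Each such symbol $\alpha$ has $p_{\bv}(\bw\alpha)\le p(\bw\alpha)\le p_i$, so $p_{\bv}(\bw\alpha)\in J_i$. This proves 1). For every $i$, at least one of $\bx,\by$ satisfies the hypothesis of 1), so $e_i\le|J_i|-1=(p_i-p_{i-1}-1)/b$. Summing gives $|\be|\le(p_m-m)/b\le t$, and 2) follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:del_ball}]
Lemma~\ref{lem:rank} with $\bx=\by$ gives $|\cD_{t,b}(\bx)|\le V(m,t)$. Conversely, for $\be\in\Sigma_q^m$ with $|\be|\le t$, let
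\begin{equation}\label{eq:cyclic}
\bz(\be)=X_{j_1}\cdots X_{j_m},\qquad j_i=i+b(e_1+\cdots+e_i).
\end{equation}
This sequence lies in $\cD_{t,b}(\bX)$. Its $i$-th symbol is $X_i+e_1+\cdots+e_i$ modulo $q$, so distinct vectors give distinct sequences. Hence $D_{q,b}(n,t)=|\cD_{t,b}(\bX)|=V(m,t)$.

For the last expression, choose the $i$ nonzero entries of $\be$ and subtract $1$ from each. They form a vector in $[0,q-2]^i$ with sum at most $t-i$. There are $D_{q-1,1}(t,t-i)$ such vectors, by what was just proved or, when $q=2$, by convention.
\end{IEEEproof}

\subsection{The Maximum Intersection Size of Two Burst-Deletion Balls}\label{subsec:del_int}

\begin{theorem}\label{thm:del_int}
For $q,b\ge2$, $t\ge1$, and $n\ge(t+1)b-1$, with $m=n-tb$,
\begin{align*}
N^-_{q,b}(n,t)&=V(m,t)-W(m-b+1,t)\\
&=D_{q,b}(n,t)-D_{q,b}(n-b,t)+D_{q,b}(n-(q+1)b,t-q).
\end{align*}
The maximum is attained by $\bX$ and any sequence that differs from it only in position $b$. In particular,
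\[
N^-_{2,b}(n,t)=\sum_{i=0}^t\binom{n-tb}{i}-\binom{n-(t+1)b+1}{t}.
\]
\end{theorem}

Let $\bx\ne\by$ and $\Delta=\{j:x_j\ne y_j\}$. For the upper bound, we find $W(m-b+1,t)$ vectors of sum $t$ that are not rank vectors.

The \textbf{walk} of $\be\in\Sigma_q^k$ starts at the integer $1$ and, for $i=1,\ldots,k$, takes $e_i$ long steps $+b$ followed by one short step $+1$. The starting points of these $e_i+1$ steps form its $i$-th window. For $k\ge1$, the walks obtained in this way are exactly those that have $k$ short steps, end with a short step, and never take $q$ long steps in a row. By Lemma~\ref{lem:rank}, if $\bz\in\cS$ has a rank vector of sum $t$, then the windows of $\bz$ are the windows of that vector's walk.

Call $\be\in\Sigma_q^m$ \textbf{forbidden} if $|\be|=t$, some window of its walk meets $\Delta$, and the first such window contains exactly one point of $\Delta$.

\begin{lemma}\label{lem:forbidden}
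No element of $\cS$ has a forbidden rank vector.
\end{lemma}

\begin{IEEEproof}
Let $\bz\in\cS$ have a rank vector $\be$ of sum $t$, and let $J_i$ be its first window that meets $\Delta$. Since $\bx$ and $\by$ agree on the earlier windows, their greedy scans match $z_1,\ldots,z_{i-1}$ at the same positions. So part 1) of Lemma~\ref{lem:rank} applies to both $\bx$ and $\by$. As $|J_i|=e_i+1$, the sequences $\bx_{J_i}$ and $\by_{J_i}$ are two orderings of the same $e_i+1$ symbols. Two such orderings cannot differ in exactly one place.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
Under the hypotheses of Theorem~\ref{thm:del_int}, at least $W(m-b+1,t)$ vectors are forbidden.
\end{lemma}

\begin{IEEEproof}
Since $W(0,t)=0$, we may assume $m\ge b$. Let $d=\max\Delta$ and
\[
Q=\{r:[r,r+b-2]\cap\Delta\ne\emptyset\}\cup\{d-b+1\}.
\]
As $b\ge2$, the set $Q$ contains $\Delta$ and $[d-b+1,d]$.

Take the walk of a vector in $\Sigma_q^{m-b+1}$ with sum $t$. It starts at $1\le d$, its steps have length at most $b$, and its last step starts at $n-b+1\ge d-b+1$. So some step starts in $[d-b+1,d]\subseteq Q$. Let $r$ be the first point of the walk in $Q$, and \emph{insert $b-1$ short steps at $r$}. The result is the walk of a vector $\be\in\Sigma_q^m$ with sum $t$. This map is injective, because $r$ is still the first point of the new walk in $Q$.

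The new walk avoids $\Delta$ before $r$ and then passes through $r,r+1,\ldots,r+b-1$. By the definition of $Q$, its first point $j$ in $\Delta$ either lies in $[r,r+b-2]$ or equals $r+b-1=d$. In the first case a short step starts at $j$, so $j$ is the last point of its window. In the second case $j$ is the last point of $\Delta$. In both cases this window meets $\Delta$ only in $j$, so $\be$ is forbidden.
\end{IEEEproof}

\begin{example}
Let $q=b=2$, $t=1$, $\bx=0011$, and $\by=0110$. Then $\Delta=\{2,4\}$ and $Q=\{2,3,4\}$. The walk $1,3,4$ of the vector $(1)$ becomes the walk $1,3,4,5$ of $(1,0)$, whose windows are $\{1,3\}$ and $\{4\}$. Thus $(1,0)$ is forbidden. Indeed $\cS=\{00,01\}$, with rank vectors $(0,0)$ and $(0,1)$.
\end{example}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:del_int}]
Lemmas~\ref{lem:rank}, \ref{lem:forbidden}, and~\ref{lem:count} give $|\cS|\le V(m,t)-W(m-b+1,t)$.

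For the lower bound, let $\bY$ differ from $\bX$ only in position $b$, and consider the $V(m,t)$ sequences $\bz(\be)$ in \eqref{eq:cyclic}. Such a sequence lies in $\cD_{t,b}(\bY)$ unless some $j_i$ equals $b$, which requires $m\ge b$ and $e_1=\cdots=e_b=0$. It also lies in $\cD_{t,b}(\bY)$ whenever $|\be|\le t-q$, since the positions $j_i+qb$ then spell the same sequence and avoid $b$. So the number of sequences lost is at most
\[
V(m-b,t)-V(m-b,t-q)=W(m-b+1,t).
\]
This identity follows by appending the entry $t-|\be|\in[0,q-1]$ to $(e_{b+1},\ldots,e_m)$; both sides are $0$ if $m=b-1$. The two bounds therefore agree. By Theorem~\ref{thm:del_ball}, the same identity gives the expression in terms of $D_{q,b}$. Finally, $W(k,t)=\binom kt$ when $q=2$.
\end{IEEEproof}

\begin{remark}
The hypothesis $b\ge2$ enters through $\Delta\subseteq Q$, and it is needed. For $b=t=1$ the formula would give $1$, whereas $01$ and $10$ have two common subsequences of length one. The case $b=1$ is Levenshtein's theorem \cite{Lev-JCTA}.
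\end{remark}

\subsection{Reconstruction from Burst-Deletion Errors}

\begin{theorem}
For $q,b\ge2$, $t\ge1$, and $n\ge(t+1)b-1$, any $\bx\in\Sigma_q^n$ can be recovered in $O_{q,t,b}(nN)$ time from $N>N^-_{q,b}(n,t)$ distinct elements of $\cD_{t,b}(\bx)$.
\end{theorem}

\begin{IEEEproof}
We list and test candidates as in Theorem~\ref{thm:ins_alg}, now with $\theta(m,t)=V(m,t-1)$. Since $W(m-b+1,t)\le W(m,t)$, Theorem~\ref{thm:del_int} gives $N>\theta(m,t)$. Suppose that $\cU\subseteq\cD_{t,b}(\bx)$ and $|\cU|>\theta(m,t)$. If $\alpha$ begins a sequence of $\cU$, write $p_{\bx}(\alpha)=s_\alpha b+1$. The integers $s_\alpha\in[0,t]$ are distinct, and $\cU/\alpha\subseteq\cD_{t-s_\alpha,b}(\bx_{[s_\alpha b+2,n]})$.
\begin{itemize}
\item \emph{Stop.} If $t=0$, then $\cU=\{\bx\}$. If $m=0$, list all $q^{tb}$ possibilities for $\bx$.
\item \emph{Advance.} For $\alpha\ne x_1$, Theorem~\ref{thm:del_ball} gives $|\cU/\alpha|\le V(m-1,t-1)=\theta(m-1,t)$. So if some $\alpha$ has $|\cU/\alpha|>\theta(m-1,t)$, record $x_1=\alpha$ and continue with $\cU/\alpha$.
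\item \emph{Branch.} Otherwise, for every $s\in[1,t]$ and every guess of $\bx_{[1,sb+1]}$, continue with $\cU/\alpha$ and radius $t-s$, where $\alpha$ is the last guessed symbol. Since $\theta$ is nondecreasing in $t$,
\[
|\cU|>\theta(m,t)=\sum_{s=0}^{q-1}\theta(m-1,t-s)\ge\sum_\alpha\theta(m-1,t-s_\alpha).
\]
So some $\alpha$ has $|\cU/\alpha|>\theta(m-1,t-s_\alpha)$. Here $s_\alpha\ge1$, because the advance rule did not apply. Thus one branch is correct and again satisfies the hypothesis.
\end{itemize}
Each branching has $O_{q,t,b}(1)$ options and lowers the radius, so the running time is bounded as before.
\end{IEEEproof}

\section{Conclusion}

We have derived the ball sizes and maximum intersection sizes of \cite{LSYG} from the greedy scan, by a factorization for insertions and by rank vectors for deletions. For $b\ge2$, $t\ge1$, and $n\ge(t+1)b-1$, the deletion argument covers every alphabet and proves the conjecture stated there. Two questions are not addressed here:
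\begin{itemize}
\item Which pairs of centers attain $N^-_{q,b}(n,t)$?
\item Can forbidden rank vectors give sharp bounds when the centers belong to a burst-deletion-correcting code?
\end{itemize}

\end{document}
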